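# Guessing the Exact Edit Distance Takes Almost Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

One-bit sketches distinguish Hamming distance $k$ from $k+1$ with advantage $\Omega(1/k)$. We show that edit distance is at the opposite extreme. For strings of length $n\ge 2k$, every public-coin protocol that exchanges $s$ bits distinguishes edit distance $k$ from $k+1$ with advantage at most $2^{s-k^{1-o(1)}}$. This holds for binary strings, and also for strings with distinct characters over an alphabet of size $2n$. When $n$ is polynomial in $k$, the term $k^{1-o(1)}$ is optimal up to the $o(1)$. The main step is to construct $(\min,+)$ formulas of size $k$ with threshold degree $k^{1-o(1)}$, whereas Boolean formulas stop at $O(\sqrt k)$.

We also bound private approximation. Suppose that the output distribution of a protocol is determined by the edit distance, up to statistical error $1/(100n)$. Then solving the $k$ vs. $\ell$ gap problem takes $\Omega(k/\log k)-O(\log n)$ bits, for every $\ell$ between $k$ and $n-k$.

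## 1. Introduction

The *edit distance* $\mathrm{ED}(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$. In the $k$ vs. $\ell$ gap problem, Alice holds $x$, Bob holds $y$, both strings have length $n$, and the task is to tell $\mathrm{ED}(x,y)\le k$ from $\mathrm{ED}(x,y)>\ell$. Bar-Yossef, Jayram, Krauthgamer and Kumar [6] solved this problem with sketches of constant size for $\ell=O((kn)^{2/3})$, and for gaps as small as $\ell=O(k^2)$ on non-repetitive strings. Both of their algorithms map the strings into Hamming space and then apply a sketch of the kind introduced by Kushilevitz, Ostrovsky and Rabani [16].

That Hamming sketch has two virtues besides its size. Each player sends the parity of a shared random set of coordinates, which contains each coordinate with probability $1/(2k+2)$. At Hamming distance $h$, the parities agree with probability $\frac12+\frac12\left(\frac{k}{k+1}\right)^h$. Thus the sketch notices a change of a single unit in the distance, and its behavior depends on nothing but the distance.

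We ask whether the sketches of [6] can be improved to have either property. We show that each one costs almost as much as sending enough information to recover all the edits, even if the players may interact.

### 1.1. Exact thresholds with small advantage

The *advantage* of a protocol for a gap problem is its least acceptance probability on close pairs minus its greatest acceptance probability on far pairs. The final section of [6] asks for communication lower bounds for edit distance that exceed those for Hamming distance. It also points out an obstacle for the $k$ vs. $k+1$ problem. At constant advantage, Hamming distance already needs $\Omega(k)$ bits, while hashing solves edit distance with one message of $O(k\log n)$ bits. At smaller advantage, the two distances turn out to be almost as far apart as possible.

**Results.** Put $\eta(k)=\sqrt{\log k\log\log k}$. For all large $k$ and $k\le d\le n-k$, every $s$-bit protocol for the $d$ vs. $d+1$ edit distance problem has advantage at most $2^{s-K}$, where $K=k/2^{O(\eta(k))}$ (Theorem 3.1). In particular, an advantage that costs one bit per player for Hamming distance costs $k^{1-o(1)}$ bits for edit distance. At threshold $n/2$, edit distance has discrepancy $2^{-n^{1-o(1)}}$, nearly as small as that of inner product.

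The theorem holds for binary strings. It also holds for strings with distinct characters over an alphabet of size $2n$, which are non-repetitive in the strongest sense considered in [6].

**Techniques.** Edit distance can evaluate shallow formulas with minimum and sum gates. It therefore suffices to find such a formula for which no low-degree polynomial sign-represents a threshold on the value.

We would like to use a tree of majority gates, but sums and minima are concave, and a majority is not a concave function of the number of true inputs. It is, however, a difference of two concave functions. A formula can thus compute the value that we want plus an unwanted *surplus*, to which every majority gate contributes.

The difficulty is to cancel the surplus exactly without giving away the values of the gates. We construct hard distributions under which the expected surplus of a gate is the same whatever happens above it. The total surplus of a layer is then so concentrated that a small number of well-hidden auxiliary bits can cancel its fluctuation.

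### 1.2. Private approximation

One motivation for sketching listed in [6] is secure computation. Feigenbaum et al. [12] observed that an approximate answer may reveal more about the inputs than the exact one, however securely it is computed.

Call a protocol *$\delta$-private* if its output distribution on every pair $(x,y)$ is within total variation distance $\delta$ of a distribution that depends only on $\mathrm{ED}(x,y)$. The messages themselves may reveal anything. For Hamming distance, the sketch above meets the analogous condition with $\delta=0$, and there are fully secure approximation protocols with polylogarithmic communication [14].

**Results.** For $\delta\le 1/(100n)$ and $k\le\ell\le n-k$, every $\delta$-private protocol for the $k$ vs. $\ell$ problem exchanges $\Omega(k/\log k)-O(\log n)$ bits (Theorem 3.2). So widening the gap hardly helps. For example, if $\rho\le n^{0.99}$ and $\delta=1/(100n)$, then $\delta$-private $\rho$-approximation has communication complexity $n/\rho$ up to logarithmic factors.

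**Techniques.** This proof is much shorter. We run the protocol on two instances whose distances are a sum capped at two consecutive values. By privacy, the difference of the two acceptance probabilities is close to a multiple of the majority function, and that multiple must be tiny.

### 1.3. Related work

Without privacy, the gaps of [6] have been greatly improved. Constant-size sketches achieve $\ell=O(k^2)$ on all strings [11], and also $\ell=k2^{O(\eta(n))}$ [18]. The distortion of the embedding behind the latter bound is optimal up to the constant in the exponent [17]. For permutations, sketches of polylogarithmic size give a constant factor [3]. The exact problem has sketches of size $k2^{O(\eta(n))}$ [15]. Lower bounds exceeding those for Hamming distance were first proved for approximation at constant advantage [5, 4].

We know of no stated lower bound for exact edit distance at small advantage. A bound with $K=k^{\Omega(1)}$ can be extracted from simulations of Boolean formulas by sequence alignment [2, 1]. That route cannot go substantially beyond $\sqrt k$, because a Boolean formula of size $k$ has approximate degree $O(\sqrt k)$ [21]. Almost linear threshold degree is known for constant-depth circuits [10, 24], but those circuits are too large to be written as formulas of almost linear size.

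We borrow several ideas:

- Tracking two degrees through a recursion follows Sherstov [23].
- Discarding a tail of tiny mass without affecting low-degree tests appears in [20, 10, 8].
- Differences of tropical polynomials are used to represent neural networks in [25].
- Our lifting step is the pattern matrix method [22].
- Our minimum gadget is a variant of the alignment gadget of [9], and interleaved separators are used to embed Hamming distance in [7].
- Following a private approximation through consecutive values goes back to [13].

### 1.4. Preliminaries

Logarithms are binary. We identify true with $1$ in formulas and with $+1$ in polynomials, and false with $0$ and $-1$, respectively.

**Strings and protocols.** An alignment is a monotone path of points $(p,q)$, where $p$ and $q$ count the letters consumed in the two strings. A letter is *matched* if it is aligned with an equal letter. Removing a common prefix or suffix does not change the edit distance.

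Protocols have public coins and any number of rounds. Either player, or a referee who sees the messages, gives the output, so sketching algorithms are a special case. Once the coins are fixed, the pairs accepted by an $s$-bit protocol form a disjoint union of at most $2^s$ rectangles. A protocol *solves* a gap problem if it errs with probability at most $1/3$.

**Formulas.** A *$(\min,+)$ formula* has literals and the constants $0,1$ at its leaves. Its gates are binary minima and sums of any fan-in. Its *size* is the number of leaves, and its *depth* is the largest number of minimum gates on a path. Its *multiplicity* is the largest number of leaves that use the same variable.

A formula *realizes* a partial function $f$ if, for some integer $\theta$, it equals $\theta$ on $f^{-1}(-1)$ and $\theta+1$ on $f^{-1}(+1)$. Boolean formulas convert with constant overhead in size and depth, since $a\wedge b=\min(a,b)$ and $a\vee b=\min(1,a+b)$.

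**Polynomials.** The *threshold degree* of $f$ is the least degree of a real polynomial $P$ with $fP>0$ on the domain of $f$. We use Gordan's alternative: either $A\kappa=0$ has a nonzero solution $\kappa\ge0$, or some linear combination of the rows of $A$ is positive in every coordinate. We write $\mathrm{MAJ}_T$ for the $\pm1$-valued majority of an odd number $T$ of variables.

**Fact 1.1** (Paturi [19]). *There is $c_0>0$ such that, for every odd $T$, no polynomial of degree at most $c_0T$ is within $1/3$ of $\mathrm{MAJ}_T$ on all inputs.*

## 2. Formulas with large threshold degree

**Overview.** We build the formula from the root downward. Each round multiplies the threshold degree by $\Omega(B)$ and the size by slightly more than $B$. The induction needs a hypothesis stronger than large threshold degree, so we give each variable a flag that the polynomial may inspect.

A *state* is a pair $(z,e)\in\Omega=\{\pm1\}\times\{0,1\}$, with *value* $z$ and *flag* $e$. For $0<\varepsilon<1/2$ and $\beta\in\{\pm1\}$, let $\mu^\varepsilon_\beta$ give probability $1-\varepsilon$ to $(\beta,0)$ and probability $\varepsilon$ to $(-\beta,1)$. A function on $\Omega$ is *$\varepsilon$-blind* if it has the same mean under $\mu^\varepsilon_{+}$ and $\mu^\varepsilon_{-}$.

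A *monomial* on $\Omega^V$ is a product $\prod_{v\in V}\phi_v(\omega_v)$. It *touches* $v$ if $\phi_v$ is not constant, and it *$\varepsilon$-reads* $v$ if $\phi_v$ is not $\varepsilon$-blind.

Fix a large odd integer $B$. An *$(\alpha,\varepsilon)$-test* is a linear combination of monomials that each $\varepsilon$-read at most $\alpha$ variables and touch at most $B\alpha$ variables. A partial function $f$ on $\{\pm1\}^V$ is *$(\alpha,\varepsilon)$-hard* if no $(\alpha,\varepsilon)$-test $P$ satisfies $f(z)P(\omega)>0$ for all $\omega$ whose vector of values $z$ lies in the domain of $f$. Every polynomial of degree at most $\alpha$ in the values is such a test, so hardness implies threshold degree greater than $\alpha$.

**Theorem 2.1.** *For all large $k$, there is a $(\min,+)$ formula of size at most $k$ and depth $O(\eta(k))$ that realizes a partial function of threshold degree at least $k/2^{O(\eta(k))}$.*

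*Proof.* Choose $B$ with $\log B=\eta(k)+O(1)$. Let $L=\lfloor cB\rfloor$, where $c$ is the constant of Lemma 2.3. Start with the parity of $B+1$ variables. It is $(1,\frac14)$-hard, because with all flags zero a test is a polynomial of degree at most $B$. It has a formula of size $O(B^2)$, multiplicity $O(B)$ and depth $O(\log B)$.

A round applies Lemma 2.4 and then Lemma 2.2, both with the value of $\varepsilon$ given by Lemma 2.2. This turns an $(\alpha,\frac14)$-hard function into an $(L\alpha/3,\frac14)$-hard one.

We perform $h\le\log_Bk$ rounds, so the depth never exceeds $O(\log B)+h\cdot O(\log\log B)=O(\log B)$. Hence there is $\Lambda=(\log k)^{O(1)}$ such that after $i$ rounds the size and multiplicity are at most
$$S_i=B^{16}(B\Lambda)^i\qquad\text{and}\qquad m_i=4B^2\Lambda^i .$$
At that point $\alpha=(L/3)^i\le B^i$. Since $4\ln(BS_i)\le B^2$, the hypothesis $S_i\ge B^{12}\alpha m_i\ln(BS_i)$ of Lemma 2.4 holds.

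Finally, $\Lambda^h=B^{O(1)}$, so we may take $h=\log_Bk-O(1)$ and have $S_h\le k$. The threshold degree then exceeds $(L/3)^h=B^h2^{-O(h)}\ge k/B^{O(1)}$. □

### 2.1. Changing the flag probability

**Lemma 2.2.** *There is $\varepsilon\le B^{-2}$ with the following property. A formula realizing an $(\alpha,\varepsilon)$-hard function can be turned into one realizing an $(\alpha,\frac14)$-hard function. The size and multiplicity grow by a factor $(\log B)^{O(1)}$, and the depth grows by an additive $O(\log\log B)$.*

*Proof.* Choose an odd $r=O(\log B)$ such that $\varepsilon:=\Pr[\mathrm{Bin}(r,\frac14)>r/2]\le B^{-2}$. Replace each variable by the majority of $r$ new variables, computed by a Boolean formula of depth $O(\log r)$.

Given a state $(z,e)$ of an old variable, put $\beta=(-1)^ez$. Draw the states of its $r$ new variables from $(\mu^{1/4}_\beta)^{\otimes r}$, conditioned on the majority of their values being $z$. Do this independently for all old variables.

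If the old state is distributed as $\mu^\varepsilon_\beta$, then the new states are distributed exactly as $(\mu^{1/4}_\beta)^{\otimes r}$. So the expectation of a monomial $\varepsilon$-reads an old variable only if the monomial $\frac14$-reads one of its new variables. The same holds for touching. Taking expectations therefore turns an $(\alpha,\frac14)$-test with the signs of the new function into an $(\alpha,\varepsilon)$-test with the signs of the old one. □

### 2.2. A single majority gate

A *gate* has $2B$ inputs, in two halves of size $B$. For $\xi\in\Omega^{2B}$, let $t$ and $t'$ be the sums of the values in the two halves. The *output* of the gate is $\operatorname{sgn}t$, and its *surplus* is the integer
$$H(\xi)=B-\frac{|t|+|t'|}{2}\in[0,B].$$
The second half does not affect the output. It provides the freedom needed for property (iv) below.

**Lemma 2.3.** *There is a constant $0<c\le 1/8$ such that the following holds for all large odd $B$, with $L=\lfloor cB\rfloor$, and all $0<\varepsilon\le B^{-2}$. There are distributions $\kappa_\omega$ on $\Omega^{2B}$, one for each $\omega\in\Omega$, such that:*

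- *(i) under $\kappa_{(z,e)}$, the output is always $z$;*
- *(ii) if a monomial $\varepsilon$-reads no input and touches at most $L$ inputs, then its mean under $\kappa_\omega$ does not depend on $\omega$;*
- *(iii) if a monomial $\varepsilon$-reads at most $L$ inputs, then its mean under $\kappa_\omega$ is a $\frac14$-blind function of $\omega$;*
- *(iv) the mean of $H$ under $\kappa_\omega$ does not depend on $\omega$.*

*Proof.* Let $\mathcal R$ and $\mathcal P$ be the spans of the monomials in (ii) and (iii), respectively, so that $\mathcal R\subseteq\mathcal P$. *Reflection* negates all values and keeps all flags. It preserves both spaces, so each splits into even and odd functions. The function $H$ is even.

We look for distributions $\kappa_0,\kappa_1$ on $\{t>0\}$ such that
$$
\begin{aligned}
\mathbb E_{\kappa_0}R&=\mathbb E_{\kappa_1}R &&\text{for all even }R\in\mathcal R+\operatorname{span}(H),\\
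\mathbb E_{\kappa_1}Q&=0 &&\text{for all odd }Q\in\mathcal R,\\
3\,\mathbb E_{\kappa_0}P&=\mathbb E_{\kappa_1}P &&\text{for all odd }P\in\mathcal P.
\end{aligned}
$$
Given these, let $\kappa_{(+,e)}=\kappa_e$, and let $\kappa_{(-,e)}$ be its reflection. The last two conditions imply that odd functions in $\mathcal R$ also have mean zero under $\kappa_0$. Properties (i), (ii) and (iv) follow. A function $\phi$ is $\frac14$-blind exactly when
$$3\phi(+,0)+\phi(-,1)=3\phi(-,0)+\phi(+,1).$$
This is automatic for the means of an even function, and it is the third condition for an odd one. So (iii) follows too.

Suppose that $\kappa_0,\kappa_1$ do not exist. Then the system has no nonzero solution in nonnegative measures, because $R=1$ forces equal total masses. By Gordan's alternative, there are an odd $P\in\mathcal P$, an odd $Q\in\mathcal R$, and a function $R=R_0+\gamma H$ with $R_0\in\mathcal R$ even, such that $3P-R>0$ and $R+Q-P>0$ on $\{t>0\}$. By reflection,
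$$R/3<\operatorname{sgn}(t)\,P<R+\operatorname{sgn}(t)\,Q\qquad\text{on all of }\Omega^{2B}.\tag{1}$$
We will extract from (1) a low-degree approximation of majority.

*Step 1: fixing a few inputs.* Let $e(\xi)$ be the number of flagged inputs, and put
$$\Gamma=\max_\xi\ 8^{-e(\xi)}\max\{|R_0(\xi)|,\ |Q(\xi)|,\ |\gamma|B\}.$$
By (1), $\Gamma>0$. Let $\xi^*$ attain the maximum, and let $E$ be its set of flagged inputs.

We claim that $|E|\le2L$. If the term $|\gamma|B$ attains the maximum, then $E$ is empty. Otherwise, consider whichever of $R_0,Q$ attains it, as a function of the flags in $E$, with everything else as in $\xi^*$. This is a multilinear polynomial of degree at most $L$ on $\{0,1\}^E$. By Möbius inversion, each coefficient of degree $j$ is at most $9^j\Gamma$ in absolute value. Hence $8^{|E|}\Gamma\le2^{|E|}9^L\Gamma$, which proves the claim.

Fix the inputs in $E$ as in $\xi^*$, and call the others *free*. Rescale $P,Q,R$ so that $8^{|E|}\Gamma=1$. With $r_0=R_0(\xi^*)$ and $q_0=Q(\xi^*)$, we have
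$$\max\{|r_0|,\ |q_0|,\ |\gamma|B\}=1.\tag{2}$$
At a point with $j$ flagged free inputs, $|R_0|$ and $|Q|$ are at most $8^j$. By (1), $|P|\le3\cdot8^j$ there.

*Step 2: removing the flags.* Call a point *clean* if no free input is flagged. The function $R_0$ is $\varepsilon$-blind in each coordinate. Thus, displaying only one free coordinate,
$$(1-\varepsilon)\big(R_0(+,0)-R_0(-,0)\big)=\varepsilon\big(R_0(+,1)-R_0(-,1)\big).$$
So its values at neighboring clean points differ by at most $32\varepsilon$. Since $\xi^*$ is clean, $R_0=r_0+O(1/B)$ at every clean point. Likewise, $Q=q_0+O(1/B)$ there.

For a vector $\beta$ of values of the free inputs, let $p(\beta)$ be the mean of $P$ when each free input $v$ is drawn independently from $\mu^\varepsilon_{\beta_v}$. Blind factors contribute constants, so $p$ is a polynomial of degree at most $L$. It differs from the value of $P$ at the clean point $\beta$ by at most
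$$\sum_{j\ge1}\binom{2B}{j}\varepsilon^j\cdot6\cdot8^j=O(1/B).$$
Put $r=r_0+\gamma H$. At clean points, (1) now gives
$$r/3-o(1)\le\operatorname{sgn}(t)\,p\le r+\operatorname{sgn}(t)\,q_0+o(1),\tag{3}$$
where the errors tend to zero uniformly as $B$ grows.

*Step 3: bounding $r$ away from zero.* Let $T$ be the largest odd integer not exceeding $B/2$. In each half, fix further values so that $T$ inputs remain free and the other values sum to zero. This is possible because $B-T$ is even and at least $4L$. Now $t$ and $t'$ range independently over the odd integers in $[-T,T]$, and $r$ is an affine function of $\sigma=|t|+|t'|\in[2,2T]$. Let $\bar r$ be its maximum.

Applying (3) to both $t$ and $-t$ gives $\frac23r\ge|q_0|-o(1)$. Hence $r\ge-o(1)$ and $|q_0|\le\bar r+o(1)$. Since $H$ varies by $T-1$, we get $|\gamma|B\le3\bar r+o(1)$, and therefore $|r_0|\le4\bar r+o(1)$. By (2), $\bar r\ge\frac14-o(1)$.

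If the maximum of $r$ is at $\sigma=2$, fix the second half so that $t'=1$. Otherwise fix it so that $t'=T$. In both cases $\sigma$ stays in the half of its range that contains the maximum, so $r\ge\frac18-o(1)$. Also $r\le2$ by (2). For large $B$, inequality (3) becomes
$$\tfrac1{30}\le\mathrm{MAJ}_T\cdot p\le4 .$$
Some fixed univariate polynomial is within $1/3$ of the sign function on $[-4,-\frac1{30}]\cup[\frac1{30},4]$. Composing it with $p$ approximates $\mathrm{MAJ}_T$ with degree $O(L)$. For small enough $c$, this contradicts Fact 1.1. □

### 2.3. Cancelling the surplus

**Lemma 2.4.** *Let $\varepsilon\le B^{-2}$ and $\alpha\ge1$. Let $F$ realize an $(\alpha,\frac14)$-hard function $f$. Suppose that $F$ has size at most $S$, multiplicity at most $m$ and depth at most $\Delta$, where $S\ge B^{12}\alpha m\ln(BS)$. Then some $(L\alpha/3,\varepsilon)$-hard function is realized by a formula of size $O(B(\Delta+1)S)$, multiplicity at most $\max\{2(\Delta+1)m,\,2B^2\}$, and depth at most $\max\{\Delta+1,\,O(\log B)\}$.*

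*Proof.* We may assume that every variable $v$ occurs in $F$, say in $m_v$ leaves. Replace $v$ by the output of a gate on $2B$ new variables. Let $H_v$ be the surplus of that gate, and put $N=\sum_vm_vH_v$.

*A formula for $F+N$.* Let $a,b$ count the true and false inputs in the first half of the gate of $v$, and let $a',b'$ count those in the second half. Then
$$
\begin{aligned}
H_v&=\min(a,b)+\min(a',b'),\\
v+H_v&=\min(a,b+1)+\min(a',b'),\\
(1-v)+H_v&=\min(a+1,b)+\min(a',b').
\end{aligned}
$$
For a subformula $G$, let $N_G$ be the sum of $H_v$ over its literal leaves. We build a formula $G^*$ for $G+N_G$ by induction. Literals are handled above, and constants and sums are immediate. For $G=\min(G_1,G_2)$, take
$$G^*=\min(G_1^*+N_{G_2},\ G_2^*+N_{G_1}).$$
Each literal leaf gives rise to one extra copy of $H_v$ for each minimum gate above it. So $F^*$ obeys the stated bounds.

*The auxiliary bits.* Put $W=\lceil5S/B^4\rceil+1$. Introduce $2W$ auxiliary bits, each the parity of its own $B^2$ new variables, and let $A$ be the number of them that are true. Each parity has a formula of size $O(B^4)$, multiplicity at most $2B^2$ and depth $O(\log B)$. So $A$ has size $O(S)$, and $F^*+A$ obeys the stated bounds.

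Given states $\omega=(\omega_v)$ of the old variables, draw the inputs $\xi_v$ of each gate independently from $\kappa_{\omega_v}$. By Lemma 2.3(iv), the mean $\bar N$ of $N$ does not depend on $\omega$. Put $\theta=\lfloor\bar N\rfloor+W$.

Define $f'$ on those assignments for which $N+A=\theta$ and the gate outputs lie in the domain of $f$. There, let $f'$ equal $f$ of the gate outputs. The formula $F^*+A=F+N+A$ realizes $f'$.

*Hardness.* Put $\alpha'=L\alpha/3$ and $\tau=B\alpha'$. Suppose that an $(\alpha',\varepsilon)$-test $P$ has the signs of $f'$. Clear the flags of the auxiliary variables, and average $P$ over their values, uniformly subject to a prescribed value of $A$.

Any proper subset of the variables of a parity is uniformly distributed given that parity. So if a monomial touches $j$ auxiliary variables, its average given the auxiliary bits has degree at most $j/B^2$ in those bits. By symmetrization, its average given $A$ has degree at most $j/B^2$ in $A$.

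Substitute $A=\theta-N(\xi)$ into these polynomials, and call the result $\tilde P(\xi)$. Expanding the powers of $N$ writes $\tilde P$ as a linear combination of terms
$$\Phi(\xi)\,H_{v_1}\cdots H_{v_i},\qquad i\le\tau/B^2,\tag{4}$$
where the monomial $\Phi$ $\varepsilon$-reads at most $\alpha'$ inputs and touches at most $\tau-i$ inputs. In particular, each term depends on at most $\tau$ gates.

Let $P'(\omega)$ be the mean of $\tilde P$ under $\bigotimes_v\kappa_{\omega_v}$. The mean of a term (4) is a monomial in $\omega$. Consider a variable $v\notin\{v_1,\dots,v_i\}$. By Lemma 2.3(iii), this monomial $\frac14$-reads $v$ only if $\Phi$ reads more than $L$ inputs of its gate. By Lemma 2.3(ii), it touches $v$ only if $\Phi$ reads one of those inputs or touches more than $L$ of them. The numbers of variables read and touched are therefore at most
$$\frac{\alpha'}L+\frac\tau{B^2}\le\alpha\qquad\text{and}\qquad\alpha'+\frac\tau L+\frac\tau{B^2}\le B\alpha .$$
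So $P'$ is an $(\alpha,\frac14)$-test.

Now fix $\omega$ whose values $z$ lie in the domain of $f$. By Lemma 2.3(i), the gate outputs equal $z$. If $|N-\bar N|\le W-1$, then $\theta-N$ is a possible value of $A$, and hence $f(z)\tilde P(\xi)>0$.

Apply Lemma 2.5 below to $f(z)\tilde P$, with $u_v=m_vH_v$, $b_v=m_vB$ and $w=W-1$. Here $\sum b_v\le BS$, $\sum b_v^2\le B^2mS$ and $\tau\le B^2\alpha$. The hypothesis of that lemma holds because
$$w^2\ge25S^2/B^8\ge25\,B^4\alpha mS\ln(BS).$$
We conclude that $f(z)P'(\omega)>0$. This contradicts the hardness of $f$. □

**Lemma 2.5.** *Let $\xi_1,\dots,\xi_M$ be independent random variables with finite supports. Let $u_v=u_v(\xi_v)\in[0,b_v]$, where the $b_v$ are positive integers with sum $Z\ge2$. Let $P$ be a sum of functions that each depend on at most $\tau$ of the variables, where $\tau\ge1$. Suppose that $P>0$ whenever $|\sum_v(u_v-\mathbb Eu_v)|\le w$, where $w\ge(20\,\tau\ln Z\sum_vb_v^2)^{1/2}$. Then $\mathbb EP>0$.*

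*Proof.* Put $q=2Z$. Order the support of each $\xi_v$ by the value of $u_v$. Generate $\xi_v$ as the quantile at $(J_v+U_v)/q$, where $J_v$ is uniform in $\{0,\dots,q-1\}$ and $U_v$ is uniform in $(0,1)$, all independently. It suffices to prove the conclusion for each fixed value of $U$.

By monotonicity, fixing $U$ changes the mean of $u_v$ by at most $b_v/q$. It thus changes the mean of the sum by at most $1/2\le w/2$. Hoeffding's inequality gives
$$\Pr_J[P\le0]\le2\exp\Big(-\frac{w^2}{2\sum b_v^2}\Big)\le2Z^{-10\tau}.$$
In particular, $\mathbb E|P|>0$.

Inclusion–exclusion gives the decomposition
$$P=\sum_{|I|\le\tau}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E[P\mid J_{I'}].$$
Each conditional expectation is at most $q^\tau\,\mathbb E|P|$ in absolute value. Hence $\max|P|\le(M+1)^\tau(2q)^\tau\,\mathbb E|P|\le(8Z^2)^\tau\,\mathbb E|P|$. Therefore
$$\mathbb EP\ge\mathbb E|P|-2\Pr[P\le0]\max|P|\ge\big(1-4(8/Z^8)^\tau\big)\,\mathbb E|P|>0.\qquad\square$$

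## 3. Lower bounds for edit distance

**Overview.** We first deduce the two lower bounds from two reductions. Lemma 3.3 splits every variable between Alice and Bob, and turns degree bounds into bounds on rectangles. Proposition 3.4 turns the resulting formula into a pair of strings. Sections 3.1 and 3.2 then prove these reductions.

Each theorem holds for both of the following classes: binary strings of length $n$, and strings of $n$ distinct characters over an alphabet of size $2n$.

**Theorem 3.1.** *For all large $k$, there is $K\ge k/2^{O(\eta(k))}$ with the following property. Whenever $k\le d\le n-k$, there are distributions $\nu_0$ and $\nu_1$ on pairs of strings at edit distance exactly $d$ and exactly $d+1$, respectively, such that every rectangle $R$ satisfies*
$$|\nu_0(R)-\nu_1(R)|\le2^{-K}.$$
*Consequently, every $s$-bit protocol for the $d$ vs. $d+1$ problem has advantage at most $2^{s-K}$.*

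*Proof.* Apply Theorem 2.1 with $\lfloor k/2^{C\eta(k)}\rfloor$ in place of $k$, for a large constant $C$. This gives a formula $F$ that realizes, with values $\theta$ and $\theta+1$, a function $f$ of threshold degree greater than some $D\ge k/2^{O(\eta(k))}$.

By Gordan's alternative, there are distributions $\psi_0$ on $f^{-1}(-1)$ and $\psi_1$ on $f^{-1}(+1)$ that agree on all polynomials of degree at most $D$. By Lemma 3.3, their lifts differ by at most $2^{1-D/2}$ on every rectangle.

Apply Proposition 3.4 to the lifted formula. If $C$ is large enough, then $n_0\le k$, and so $d_0+\theta\le k$. Take $j=d-d_0-\theta$. Then $j\ge0$ and $n_0+j\le n$. Let $\nu_0,\nu_1$ be the images of the lifts under the two encodings. They have the required distances, and the preimage of a rectangle is a rectangle.

For the last assertion, sum over the accepting rectangles and average over the coins. □

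**Theorem 3.2.** *Let $k$ be large, let $k\le\ell\le n-k$, and let $\delta\le1/(100n)$. Every $\delta$-private protocol that solves the $k$ vs. $\ell$ problem exchanges $\Omega(k/\log k)-O(\log n)$ bits.*

*Proof.* Suppose that the protocol exchanges $s$ bits, and accepts each pair at distance $d$ with probability within $\delta$ of $p(d)$. Let $a$ count the true variables among $T=2\theta+1$ variables, and put $F_i=\min(a,\theta+i)$ for $i\in\{0,1\}$. Choose $T=\Theta(k/\log k)$ so that Proposition 3.4 gives $n_0\le k$ for both lifted formulas.

Fix $d$ with $k\le d\le n-k$. Choose the padding $j$ for each formula so that its strings are at distance $d-\theta+F_i$. On any lifted input, the acceptance probabilities of the two instances then differ by
$$(p(d+1)-p(d))\cdot\mathbf 1[a>\theta],$$
up to an error of at most $2\delta$.

By Fact 1.1 and linear programming duality, there is a function $\psi$ with $\|\psi\|_1=1$ that is orthogonal to all polynomials of degree at most $c_0T$ and satisfies $\langle\psi,\mathbf 1[a>\theta]\rangle\ge1/6$. Take the inner product of the difference above with the lift of $\psi$. By Lemma 3.3, each acceptance probability contributes at most $2^{s-c_0T/2}$ in absolute value. Hence
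$$|p(d+1)-p(d)|\le12\delta+12\cdot2^{s-c_0T/2}.$$

Correctness requires $|p(k)-p(\ell+1)|\ge\frac13-2\delta$. Summing over $d=k,\dots,\ell$ gives $\frac13\le\frac{14}{100}+12n\,2^{s-c_0T/2}$, so $s\ge c_0T/2-\log n-O(1)$. □

A $\rho$-approximation returns, with probability at least $2/3$, a number between $\mathrm{ED}(x,y)$ and $\rho\,\mathrm{ED}(x,y)$. Such a protocol solves the $\lfloor n/(2\rho)\rfloor$ vs. $\lfloor n/2\rfloor$ problem, so Theorem 3.2 applies to it.

Conversely, Alice can send a hash of $x$ with $O((n/\rho)\log n+\log(1/\delta))$ bits. Bob searches for $x$ within distance $n/\rho$ of $y$. He outputs the exact distance if he finds it, and $n$ otherwise. This is a $\delta$-private $\rho$-approximation, which justifies the example in Section 1.2.

### 3.1. Splitting the variables

For each variable $z_v$, $v\in V$, give Alice a pair $u\in\{\pm1\}^2$ and give Bob a pair $(i,w)\in\{1,2\}\times\{\pm1\}$. Set $z_v=u_iw$. Substituting this into a formula gives the *lifted formula*. Its size grows by a constant factor and its depth by an additive constant.

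Each $z\in\{\pm1\}^V$ arises from $8^{|V|}$ pairs of inputs. The *lift* of a function $\psi$ on $\{\pm1\}^V$ assigns $8^{-|V|}\psi(z)$ to each of these pairs. The next lemma is standard [22], and we include its short proof.

**Lemma 3.3.** *If $\psi$ is orthogonal to all polynomials of degree at most $D$, then the sum of its lift over any rectangle is at most $2^{-D/2}\|\psi\|_1$ in absolute value.*

*Proof.* The $4\times4$ matrix $G=(u_iw)$ has spectral norm $\sqrt8$, and all its row and column sums are zero. For $I\subseteq V$, let $G_I$ be the tensor product with $G$ at the coordinates in $I$ and the all-ones matrix elsewhere. Then $\|G_I\|=4^{|V|}2^{-|I|/2}$, and distinct matrices $G_I$ have orthogonal row spaces and orthogonal column spaces.

The lift equals $16^{-|V|}\sum_{|I|>D}\langle\psi,\prod_{v\in I}z_v\rangle\,G_I$. So its spectral norm is at most $4^{-|V|}2^{-D/2}\|\psi\|_1$. The indicator vector of each side of a rectangle has Euclidean norm at most $2^{|V|}$. □

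### 3.2. Encoding formulas as strings

**Proposition 3.4.** *Let $F(a,b)$ be a $(\min,+)$ formula of size $S\ge2$ and depth $\Delta$, where Alice holds the variables $a$ and Bob holds $b$. For either class of strings, there are integers $n_0\le2^{O(\Delta+1)}S\log S$ and $d_0\ge0$ with the following property. For all $j\ge0$ and $n\ge n_0+j$, there are maps $X,Y$ into the strings of length $n$ in that class such that*
$$\mathrm{ED}(X(a),Y(b))=d_0+j+F(a,b)\qquad\text{for all }a,b.$$

*Proof.* Merge consecutive sum gates and remove sums with one input, so that every path has at most $2\Delta+1$ gates. Assign the constant leaves to Alice. It suffices to produce strings of equal length at most $n_0+j$, since a common suffix then brings the length to $n$. In both constructions below, each gate multiplies the total length of its inputs by at most a constant.

*Distinct characters.* We maintain strings with $|X|\le|Y|$ whose longest common subsequence has length $\mathrm{LCS}=\text{const}-F$. We also maintain that this length is attained by an alignment that deletes no letter of $X$. It follows that $\mathrm{ED}(X,Y)=|Y|-\mathrm{LCS}$. Disjoint subformulas use disjoint alphabets.

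- A leaf has one letter in each string. Its owner chooses between two letters, so that the strings agree exactly when the leaf is $0$.
- For a sum, concatenate the strings.
- For a minimum, first make the two constants equal by appending fresh common letters. Then take $X=X_1X_2$ and $Y=\phi Y_2Y_1\phi'$, where $\phi$ and $\phi'$ each consist of $|X|$ fresh letters. A common subsequence can use only one of the two pairs. The other part of $X$ can be substituted against $\phi$ or $\phi'$.

At the root, append a common string of $|Y|+1$ fresh letters. Then append $j+|Y|-|X|$ fresh letters to the first string, and $j$ other fresh letters to the second. The best alignment that matches a letter of the common string costs $\mathrm{ED}(X,Y)+j+|Y|-|X|$. Any other alignment leaves at least $\mathrm{ED}(X,Y)+j+|Y|+1$ letters of the second string unmatched, so it is worse. At most $2n$ letters are used in all.

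*Binary strings.* We give Alice an extra input $\bot$, under which every leaf, and hence every subformula, has value $0$. We maintain strings of equal length with $\mathrm{ED}(X(a),Y(b))=\text{const}+F(a,b)$, also for $a=\bot$. We also maintain that all the strings $X(a)$, including $X(\bot)$, have the same number of ones.

The owner of a leaf writes $100$ for value $0$ and $010$ for value $1$. The other player writes $101$. The distance is then one more than the value. On input $\bot$, Alice writes $100$ at her own leaves and $110$ at Bob's, which always gives distance $1$. We pad both strings of each leaf with $\lceil\log S\rceil$ zeros.

Sum gates are handled by Lemma 3.5. For a minimum gate, use that lemma with one common separator $s$ to form
$$x_1=X_1(a)\,s\,X_2(\bot),\qquad x_2=X_1(\bot)\,s\,X_2(a),\qquad y=Y_1(b)\,s\,Y_2(b).$$
Then $\mathrm{ED}(x_i,y)=\text{const}+F_i(a,b)$, with the same constant for $i=1,2$. Combine these strings by Lemma 3.7, and restore equal lengths by Lemma 3.8 with $j=0$. At the root, apply Lemma 3.8 once more with the given $j$. □

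In the remaining lemmas, all strings are binary.

**Lemma 3.5** (Sums). *There is a constant $C$ with the following property. Let $r\ge2$ and $\lambda_1,\dots,\lambda_r\ge\log r$. There are strings $s_i$ of length $C(\lambda_i+\lambda_{i+1})$ such that, for all $x_i,y_i$ of length $\lambda_i$,*
$$\mathrm{ED}(x_1s_1x_2\cdots s_{r-1}x_r,\ y_1s_1y_2\cdots s_{r-1}y_r)=\sum_i\mathrm{ED}(x_i,y_i).$$

*Proof.* The upper bound is clear. Choose the separators uniformly at random. Say that an alignment *visits* $s_i$ if it passes through a point $(p,p)$ inside $s_i$ or at one of its ends. If an optimal alignment visits every separator, then cutting it at these points proves the lower bound.

Otherwise, let $s_a,\dots,s_b$ be a maximal run of unvisited separators, and put $D=\lambda_a+\dots+\lambda_{b+1}$. These separators have total length between $CD$ and $2CD$. Consider the portion of the alignment between the neighboring visits, using an endpoint of the alignment where there is no such visit. By optimality, this portion costs at most $D$.

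Among the letters of $s_a,\dots,s_b$ in the first string, at most $D$ are unmatched, and at most $D$ are matched into some $y_i$. Each of the others is matched to a separator letter at a different position. The successive displacements, starting from zero, have total variation at most $D$.

For fixed $a,b$, there are at most $(eC)^{2D}$ choices for the exceptional letters and at most $(e(4C+1))^D$ choices for the displacements. Each matching so described is an increasing partial map without fixed points, so its pairs form a forest. Its equalities therefore all hold with probability at most $2^{-(C-2)D}$.

For large $C$, the probability that such a matching exists is at most $2^{-2D}\le r^{-2}$. This event depends only on the separators, and there are fewer than $r^2$ pairs $(a,b)$. So some choice of separators works for all inputs. □

**Lemma 3.6** (Guards). *For all strings $u,v$ and integers $g,i,j\ge0$,*
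$$\mathrm{ED}(u0^g1^i,\ v0^g1^j)\ge\min\{g,\mathrm{ED}(u,v)\}.$$
*By reversal, the same bound holds for $1^i0^gu$ and $1^j0^gv$.*

*Proof.* Cut an optimal alignment at the last point where neither string has consumed any of the appended ones. There, one string has finished its appended zeros, and the other has $\sigma\ge0$ letters left before its appended ones.

Counting zeros shows that the part after the cut costs at least $\min(\sigma,g)$. The part before the cut costs at least $\mathrm{ED}(u0^g,v0^g)-\sigma=\mathrm{ED}(u,v)-\sigma$. □

**Lemma 3.7** (Minima). *Let $x_1,x_2,y$ have length $\lambda\ge1$, and let $x_1,x_2$ each contain $w$ ones. Put $g=4\lambda$ and $\langle x\rangle=1^g0^gx0^g1^g$. Let*
$$X=\langle x_1\rangle\,0^{30\lambda}\,\langle x_2\rangle,\qquad Y=0^{|X|}\,\langle y\rangle\,0^{|X|}.$$
*Then $\mathrm{ED}(X,Y)=|Y|-|X|+w+2g+\min_i\mathrm{ED}(x_i,y)$.*

*Proof.* Charge $1$ to each substituted letter of $X$ and $2$ to each deleted letter. The cost of an alignment is $|Y|-|X|$ plus the total charge. For the upper bound, align $\langle x_i\rangle$ optimally with $\langle y\rangle$, and align the rest of $X$ letter by letter with zeros. The total charge is then at most $10\lambda$.

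Consider an optimal alignment. If it matched ones from both $\langle x_1\rangle$ and $\langle x_2\rangle$, then the $30\lambda$ middle zeros would be aligned inside $\langle y\rangle$, which has length $17\lambda$. This would incur a charge of at least $26\lambda$. So we may assume that none of the ones in $\langle x_2\rangle$ is matched, and these letters are charged at least $w+2g$.

It remains to show that $\langle x_1\rangle$ is charged at least $\mathrm{ED}(x_1,y)$. We may assume that its charge is less than $\lambda$. Then each of its two outer runs has more than $3\lambda$ matched ones. Since $Y$ has at most $5\lambda$ ones outside the first run of $\langle y\rangle$, the first matched pair of ones joins the two first runs. Likewise, the last such pair joins the two last runs.

Between these pairs, $1^i0^gx_10^g1^{i'}$ is aligned with $1^j0^gy0^g1^{j'}$ for some $i,i',j,j'$. By two applications of Lemma 3.6, this costs at least $\mathrm{ED}(x_1,y)$. So the charge on this part is at least $\mathrm{ED}(x_1,y)-(j-i)-(j'-i')$. At least $j-i$ ones of $\langle x_1\rangle$ are unmatched before the first pair, and at least $j'-i'$ after the last pair. These supply the remaining charge. □

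**Lemma 3.8** (Padding). *Let $|y|=\lambda\ge1$ and $|x|=\lambda-a$, where $a\ge0$. Put $g=8\lambda$ and $s=0^g1^g0^g$. For every $j\ge0$,*
$$\mathrm{ED}(x\,s\,0^{j+a},\ y\,s\,1^j)=\mathrm{ED}(x,y)+j+a.$$

*Proof.* The upper bound is clear, and it is at most $2\lambda+j$. Both strings have length $\lambda+3g+j$. An alignment with $I$ insertions thus also has $I$ deletions, and its cost is $\lambda+3g+j+I$ minus its number of matches.

The first string has at most $\lambda+g$ ones, and the second has at most $\lambda+2g$ zeros. So there are at most $2\lambda+3g$ matches, and an optimal alignment has $I\le3\lambda$. When it reaches the middle of the run $1^g$ of $s$ in the first string, it is therefore within the corresponding run in the second string.

Cut the alignment there. By Lemma 3.6, the part before the cut costs at least $\mathrm{ED}(x,y)$. Counting zeros shows that the part after it costs at least $j+a$. □

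## 4. Discussion

Theorem 3.1 also limits the method of [6], which is to map each string separately into a simpler space. Suppose that the strings of length $n$ are mapped to unit vectors, in any dimension, so that every pair at edit distance $\lfloor n/2\rfloor$ has inner product at least $\gamma$ greater than every pair at the next distance. Grothendieck's inequality, applied to $\nu_0-\nu_1$, gives $\gamma\le2^{-n^{1-o(1)}}$. For Hamming distance, the normalized sign vectors achieve $\gamma=2/n$.

Our bounds concern exact thresholds and private approximation. They do not restrict non-private sketches for wide gaps. Because they hold for interactive protocols, they also do not separate sketching from one-way communication, which is another question raised in [6].

Two further questions remain. We do not know whether the loss of $2^{O(\eta(k))}$ in Theorem 3.1 can be removed. We also do not know whether a similar bound holds for private-coin protocols with arbitrarily small positive advantage. That would require an almost maximal lower bound on sign-rank, and our distributions lack the smoothness that the method of [20] needs.
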